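# Competitive Model Selection with Continual Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how firms choose the complexity of a targeting algorithm that is continually retrained on the sales it generates. In a continuous-time version of Iyer and Ke's two-segment market, each firm fixes a Lasso penalty, starts without data, and acts on its current estimates. We show that their ranking of monopoly and competition is reversed. A monopolist with limited reach and a regular prior chooses a penalty of order $r^{-1/3}$ as its discount rate $r$ vanishes. If overlap is costly enough to make a division of the market permanent, two firms with independent segment values choose zero penalty in the unique equilibrium, however patient they are. They then gain nothing from their data. A common floor on the penalty lets patient firms approach full-information industry profit. When penalties are capped, an equilibrium with positive penalties appears once the correlation between the firms' segment preferences falls below $-0.282\ldots$, and this constant is sharp.

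Keywords: *algorithmic competition, model selection, endogenous data, preemption, targeting*

## 1 Introduction

Targeting algorithms are rarely estimated only once. A firm runs a campaign, records the sales, retrains its model and redirects the campaign. The design of the algorithm therefore determines both what the firm concludes from its data and when it reaches a conclusion. Timing matters under competition, because a segment that is open today may be occupied tomorrow.

Iyer and Ke (2024) study the choice of a Lasso penalty by firms that estimate the profitability of two consumer segments from a given dataset. Their monopolist chooses zero penalty, that is, ordinary least squares (OLS). With sufficiently noisy data, and outside two knife-edge cases, at least one of two competitors chooses a positive penalty. They also sketch a version in which one round of competition generates the data for a second, and argue that the comparison survives.[^1] We ask whether it survives when the algorithm itself determines how long the first round lasts.

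The Lasso reports no difference between the segments until the accumulated evidence crosses a boundary proportional to the penalty. A firm that begins with untargeted advertising and keeps retraining is thus running a sequential test. A higher penalty makes the test slower and more accurate.

We first show that a monopolist values this delay if its reach fits inside either segment. Once such a firm concentrates on one segment it stops learning about the other, so early mistakes can be permanent. For priors with a bounded density that is bounded below near zero, we determine its loss at every penalty up to constant factors. The best penalty grows without bound as the firm becomes patient.

We then turn to competition, assuming that overlap is costly enough for a firm always to avoid the segment on which its rival has concentrated. The first algorithm to select the variable chooses a segment, and the other firm takes what remains. Each firm wants to be first, but being first is worth something only if the choice is accurate, so one might expect an interior equilibrium. Our main result is that with independent segment values there is none, pure or mixed. For the firm with the weakly higher penalty, the proportional gain in speed from cutting it always exceeds $\kappa=1.393\ldots$ times the proportional loss in accuracy. Penalties unravel to zero for every symmetric bounded prior, noise level and discount rate.

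Because $\kappa$ is the best possible constant, it also tells us when unraveling stops. If the firms tend to prefer opposite segments, the loser of the race benefits from the winner's accuracy. With capped penalties, a correlation below $1/\kappa-1=-0.282\ldots$ supports an equilibrium with positive penalties. Iyer and Ke suggest that negative correlation could weaken the incentive to penalize in their setting. Here it restores that incentive.

[^1]: Descriptions of their analysis refer to the February 2023 working paper.

## 2 Related Research

Several papers study the strategic choice of statistical models. Feng et al. (2019) find that competing predictors prefer error from variance to error from bias, so that competition can discourage regularization in a static prediction contest. Spiegler and Waizmann (2026) let equilibrium play generate the training data in a static game where models are chosen by cross-validation. Our mechanism works through the date at which a variable is selected, which neither setting has.

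A second stream concerns exploration. Li et al. (2026) and Zhou et al. (2026) show that regularization can make a greedy bandit algorithm explore, and our monopoly benchmark is an instance of that idea. The test that arises is Wald's (1945), applied to the two-sample statistic of Robbins and Siegmund (1974). Aridor et al. (2022) show that stark competition leads firms to adopt greedy algorithms, because consumers abandon a firm that explores. Our consumers do not react to algorithms, and unraveling occurs even when the discounted cost of exploring is negligible.

Lastly, the reduced game is one of preemption with private information, as in Hopenhayn and Squintani (2011) and Bai (2022). Closest is Gaitsgori and Groenewald (2023), whose players privately watch independent Brownian motions and whose finite-payoff equilibria involve immediate stopping. Their players may use arbitrary stopping times. Our firms learn about unknown drifts and can only shift a constant boundary. They cannot preempt in selected histories while keeping their accuracy in others. Whether unraveling occurs is then a quantitative question, which the sharp inequality in Lemma 2 answers.

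## 3 Model Setup

Time is continuous and new consumers arrive at unit rate. A share $\phi\in(0,1)$ belongs to segment $x=1$ and the rest to segment $x=0$. Each firm $j=1,2$ advertises to a mass $\theta\in(0,1)$, of which $k_j\in[\underline k,\overline k]$ is in segment 1, where $\underline k=\max\{0,\theta+\phi-1\}$ and $\overline k=\min\{\theta,\phi\}$. We call the two endpoints *corners* and call $k_j=\phi\theta$ *uniform* advertising. Consumers reached by both firms split evenly, so firm $j$ sells at rates

$$s_j^1=k_j\Big(1-\frac{k_{-j}}{2\phi}\Big),\qquad s_j^0=(\theta-k_j)\Big(1-\frac{\theta-k_{-j}}{2(1-\phi)}\Big).\tag{1}$$

A sale in segment $x$ yields mean profit $\pi_j(x)=\alpha_j+\beta_jx$. The firms have the same prior, under which $\alpha_j\in[\underline\alpha,\overline\alpha]$, and $\beta_j\in[-\overline\beta,\overline\beta]$ is symmetric about zero and almost surely nonzero. Until Section 5.5, the four parameters are independent.

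Each firm's dataset consists of its own past sales. Dropping the firm index, let $n^x$ be cumulative sales in segment $x$. The recorded profit on them is $Y^x=\pi(x)n^x+\sigma B^x(n^x)$, where $\sigma>0$ and the $B^x$ are standard Brownian motions, independent across segments and firms. At every instant the analyst solves

$$\min_{a_0,a_1}\ \sum_{x=0}^1\big[n^x(a_0+a_1x)^2-2Y^x(a_0+a_1x)\big]+\lambda|a_1|.$$

Up to a constant, this is the sum of squared residuals plus the Lasso penalty. Minimizing first over $a_0$ gives the slope estimate

$$\hat\beta=\frac{n^0+n^1}{n^0n^1}\operatorname{sgn}(Z)\Big(|Z|-\frac\lambda2\Big)_+,\qquad Z=\frac{n^0Y^1-n^1Y^0}{n^0+n^1}.\tag{2}$$

For $n^0=n^1=1$ this is Iyer and Ke's estimator. We set $\hat\beta=0$ if a segment has no data. The reported $\hat\alpha$ and $\hat\beta$ are clipped to $[\underline\alpha,\overline\alpha]$ and $[-\overline\beta,\overline\beta]$.

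Both firms begin with uniform advertising. A firm keeps its allocation while that allocation maximizes its estimated flow profit, given the rival's current allocation. Otherwise it moves at once to the maximizer. By (1), its own sales rates reveal the rival's allocation.

At time zero the firms simultaneously and privately choose $\lambda_j\in[\underline\lambda,\infty)$. The floor $\underline\lambda\ge0$ is exogenous, and $\underline\lambda=0$ is the unrestricted game. Firm $j$ maximizes its true expected profit

$$\Pi_j=\mathrm E\int_0^\infty re^{-rt}\big[s_j^0\pi_j(0)+s_j^1\pi_j(1)\big]dt,\qquad r>0.$$

Throughout the competitive analysis we assume that avoiding overlap matters more than the difference between segments.

**Assumption 1.** $\underline\alpha\,\min\{\overline k-\phi\theta,\ \phi\theta-\underline k\}>2\phi(1-\phi)\overline\beta$.

Three modeling choices deserve comment. First, we keep Iyer and Ke's division of labor: the firm is strategic about the algorithm but takes its output at face value. Second, as in their objective, the penalty is added to the sum of squared residuals, and it stays fixed as data accumulate. Third, when $\lambda=0$ the estimate leaves zero immediately. We treat this case as the limit of small penalties, so the firm moves at time zero to a corner chosen by a fair coin. If both penalties are zero, another coin selects who moves first. With a positive floor this convention is never used.

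While advertising is uniform, a firm sells at total rate $s=\theta$ under monopoly and $s=\theta(1-\theta/2)$ under duopoly. Put $v=\phi(1-\phi)s$. In this phase $Z=(1-\phi)Y^1-\phi Y^0$, so $Z/(\sigma\sqrt v)$ is a Brownian motion with unit variance and drift $b$. The Lasso first selects the variable at the time $\tau_{b,c}$ when this process exits $(-c,c)$, where

$$b=\frac{\beta\sqrt v}{\sigma},\qquad c=\frac{\lambda}{2\sigma\sqrt v}.$$

We use three classical facts about this exit time (see Borodin and Salminen 2002; Biane et al. 2001). Let $\omega_i=(i+\frac12)\pi$ for $i\ge0$, and let $f$ be the density of $\tau_{0,1}$.

- **(F1)** The sign of the exit point is independent of $\tau_{b,c}$ and has mean $\tanh(bc)$. Also, $\mathrm E\tau_{b,c}=c\tanh(bc)/b\le\min\{c^2,c/|b|\}$.
- **(F2)** The density of $\tau_{b,c}$ is $f_{b,c}(t)=\cosh(bc)\,e^{-b^2t/2}c^{-2}f(t/c^2)$. Also, $\Pr(\tau_{0,1}>t)=\sum_i2(-1)^i\omega_i^{-1}e^{-\omega_i^2t/2}$.
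- **(F3)** $\mathrm Ee^{-z\tau_{b,c}}=\cosh(bc)/\cosh(c\sqrt{b^2+2z})$. Equivalently, $\tau_{b,c}$ has the law of $\sum_iE_i/\mu_i$, where the $E_i$ are independent unit exponentials and $\mu_i=(b^2+\omega_i^2/c^2)/2$.

By (F3), $f$ is smooth, bounded and log-concave. We use the same $E_i$ for all $c$, so that the derivative $\dot\tau=\partial\tau_{b,c}/\partial c$ exists and satisfies $0\le c\dot\tau\le2\tau_{b,c}$.

## 4 Monopoly Benchmark

A monopolist sells to everyone it reaches. It advertises uniformly until $|Z|$ reaches $\lambda/2$ and then moves to the indicated corner. It switches corners whenever $Z$ reaches the opposite boundary. Let $L(\lambda)$ be its loss of profit relative to knowing $\beta$ from the start.

**Proposition 1.** *Suppose that $\theta\le\min\{\phi,1-\phi\}$ and that $\beta$ has a bounded density that is bounded away from zero near the origin. There are $C_1,C_2>0$ such that, for all $\lambda\ge0$ and $r>0$,*

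$$C_1\min\{1,\ r\lambda+\lambda^{-2}\}\le L(\lambda)\le C_2\min\{1,\ r\lambda+\lambda^{-2}\}.$$

*Hence, as $r\to0$, the least loss is of order $r^{2/3}$, and any penalty that comes within a fixed factor of it is of order $r^{-1/3}$.*

*Proof.* Below, $C$ denotes positive constants that do not depend on $\lambda$ or $r$. If $\lambda=0$, the firm picks a segment at random and never observes the other, so $L=\theta\,\mathrm E|\beta|/2$. Now let $\lambda>0$ and $\tau=\tau_{b,c}$.

We first find the probability that the initial move is ever reversed. Suppose $Z(\tau)=\lambda/2$, and let $N=\theta\tau$. In the uniform phase, given $(\alpha,\beta)$, the Brownian motions $Y^0+Y^1$ and $Z$ are uncorrelated and hence independent. Average recorded profit at time $\tau$ is therefore $\bar y=\alpha+\phi\beta+\sigma\xi/\sqrt N$, where $\xi$ is standard normal and independent of $(\beta,\tau,Z(\tau))$. By (2), $Y^0/n^0=\bar y-\lambda/(2n^0)$.

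After the move, $n^0=(1-\phi)N$ and $Y^0$ are frozen. Following $u$ further sales,

$$\frac{(N+u)(Z+\lambda/2)}{n^0}=Y^1-n^1\frac{Y^0}{n^0}+\frac{\lambda(N+u)}{2n^0}.$$

This is a Brownian motion in $u$ with variance $\sigma^2$, initial value $\lambda/(1-\phi)$, and drift $(1-\phi)\beta-\sigma\xi/\sqrt N+\lambda/n^0$. The move is reversed exactly when it hits zero, which has conditional probability

$$\min\Big\{1,\ \exp\Big(-\frac{2\lambda\beta}{\sigma^2}+\gamma\xi-\frac{\gamma^2}2\Big)\Big\},\qquad \gamma=\frac{2\lambda}{(1-\phi)\sigma\sqrt N}.\tag{3}$$

For the upper bound, take $\beta>0$ by symmetry. The loss before $\tau$ is at most $\theta\beta r\,\mathrm E\tau\le Cr\lambda$. By (F1), the first move is wrong with probability at most $e^{-\lambda\beta/\sigma^2}$. Averaging (3) over $\xi$, a correct first move is reversed with probability at most $e^{-2\lambda\beta/\sigma^2}$. The expected loss after $\tau$ is thus at most $2\theta\,\mathrm E[|\beta|e^{-\lambda|\beta|/\sigma^2}]\le C\lambda^{-2}$. Finally, $L\le\theta\overline\beta$.

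For the lower bound, the flow loss is at least $C|\beta|$ whenever the firm is not at the correct corner. Suppose $-\sigma^2/\lambda\le\beta<0$, and put $\gamma_0=\sqrt{8\phi/(1-\phi)}$. The events

$$Z(\tau)=\lambda/2,\qquad \tau\le2c^2,\qquad \xi\le-3/\gamma_0$$

are independent. Their probabilities are bounded below, the first two by (F1) and Markov's inequality. Since $\gamma^2=2\gamma_0^2c^2/\tau$, on their intersection $\gamma\ge\gamma_0$ and (3) is at most $e^{-1}$. With probability bounded below, then, the firm is never at the correct corner. Hence

$$L\ge C\,\mathrm E\big[|\beta|;\ -\sigma^2/\lambda\le\beta<0\big]\ge C\min\{1,\lambda^{-2}\}.$$

Moreover, $\mathrm Ee^{-r\tau}=\prod_i(1+r/\mu_i)^{-1}\le(1+r\,\mathrm E\tau)^{-1}$. For $\lambda\ge1$, (F1) and the boundedness of $b$ give $\mathrm E\tau\ge C\lambda$. The loss before $\tau$ is then at least $C\min\{1,r\lambda\}$. The two lower bounds together prove the claim. □

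With a given dataset, suppressing a small estimate only discards information. With retraining, it also keeps both segments in the sample. The term $r\lambda$ is the cost of this experiment, and $\lambda^{-2}$ is the cost of ending it with the wrong answer.

## 5 Competitive Targeting

We first derive the targeting path for given penalties and then solve for the penalties. It is convenient to treat $c_j$, which is proportional to $\lambda_j$, as firm $j$'s strategy.

### 5.1 Targeting Decision

By (1), firm $j$'s estimated flow profit is linear in $k_j$, with slope

$$\frac{\phi\theta-k_{-j}}{2\phi(1-\phi)}\hat\alpha_j+\Big(1-\frac{k_{-j}}{2\phi}\Big)\hat\beta_j.$$

Against a uniform rival, this has the sign of $\hat\beta_j$. Against a rival at a corner, Assumption 1 makes the opposite corner the unique maximizer, whatever the estimates are.

Given $(\beta_1,\beta_2)$, let $\tau_j=\tau_{b_j,c_j}$ be the two independent exit times. Both firms advertise uniformly until $\min\{\tau_1,\tau_2\}$. The first firm to select the variable then takes the corner it favors, its rival takes the other, and neither moves again.

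### 5.2 Model Selection

Define the discounted probability of moving first, $W_j=\mathrm E[e^{-r\tau_j};\ \tau_j<\tau_{-j}\mid\beta_1,\beta_2]$, and the positive constants

$$\Pi_0=\theta\Big(1-\frac\theta2\Big)\mathrm E\alpha_1,\qquad D=\frac{(\overline k-\phi\theta)(\phi\theta-\underline k)}{2\phi(1-\phi)}\mathrm E\alpha_1,\qquad m=\overline k-\underline k.$$

**Lemma 1.** *If either penalty is zero, each firm earns $\Pi_0+D$. Otherwise,*

$$\Pi_1=\Pi_0+D\,\mathrm E[W_1+W_2]+\frac m2\mathrm E\big[\beta_1\tanh(b_1c_1)W_1\big]-\frac m2\mathrm E\big[\beta_1\tanh(b_2c_2)W_2\big].\tag{4}$$

*This also holds for dependent slopes, provided that $(\beta_1,\beta_2)$ has the same law as $(-\beta_1,-\beta_2)$. For independent slopes the last term is zero.*

*Proof.* By (1), each firm's total sales rate is

$$\theta\Big(1-\frac\theta2\Big)-\frac{(k_1-\phi\theta)(k_2-\phi\theta)}{2\phi(1-\phi)}.$$

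The exit times do not depend on the intercepts, so this gives the first two terms. After the market is divided, $s_1^1$ equals a constant plus or minus $m/2$. By (F1), the sign has conditional mean $\tanh(b_1c_1)$ if firm 1 moves first and $-\tanh(b_2c_2)$ if firm 2 does. This gives the last two terms.

What remains is $\beta_1$ times a function of $(\tau_1,\tau_2)$. It has mean zero, because the law of the exit times depends only on $|\beta_1|$ and $|\beta_2|$. The last term of (4) vanishes under independence for the same reason. If a penalty is zero, the division is immediate and unrelated to the slopes. □

The third term of (4) contains the trade-off. Raising $c$ improves the accuracy $|\tanh(bc)|$ with elasticity $2bc/\sinh(2bc)$, but lowers the chance of moving first.

To compare the two effects, let $T,T'$ be independent with density $f$, and put $P(x)=\Pr(x^2T<T')$. This is the probability that planar Brownian motion, started at the center of $[-x,x]\times[-1,1]$, exits through a vertical side. By (F2) and (F3), $P(x)=\sum_i2(-1)^i/(\omega_i\cosh x\omega_i)$ for $x>0$. Define

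$$\kappa=-\frac{P'(1)}{P(1)}=4\sum_{i\ge0}(-1)^i\frac{\tanh\omega_i}{\cosh\omega_i}=1.3932\ldots$$

**Lemma 2.** *(i) $\kappa>1$, and $-xP'(x)/P(x)\le\kappa$ for $0<x\le1$.*

*(ii) Let $\tau=\tau_{b,c}$ and $\tilde\tau=\tau_{\tilde b,\tilde c}$ be independent, let $r\ge0$, and put $W(c)=\mathrm E[e^{-r\tau};\ \tau<\tilde\tau]$. If $b\ne0$ and $c\ge\tilde c>0$, then for every $\tilde b$,*

$$-\frac{cW'(c)}{W(c)}>\kappa\,\frac{2bc}{\sinh(2bc)}.\tag{5}$$

The constant cannot be improved: the two sides of (5) have the same limit when $\tilde b=r=0$, $\tilde c=c$ and $b\to0$.

*Proof.* By Brownian scaling, it suffices to evaluate the elasticity at $c=1$.

*Step 1: Reduction to a rival with no drift.* For $c'<c$, the strong Markov property gives $\tau_{0,c}=\tau_{0,c'}+U$ in law, with $U\ge0$ independent. Hence

$$\frac{f_{0,c}(t)}{f_{0,c'}(t)}=\mathrm E\,\frac{f_{0,c'}(t-U)}{f_{0,c'}(t)},$$

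which is nondecreasing in $t$ by log-concavity. Together with (F2), this has two consequences. The score $\psi(t)=\partial_c\log f_{b,c}(t)|_{c=1}$ is nondecreasing in $t$. Also, for $\tilde c\le1$ the ratio $f_{\tilde b,\tilde c}/f$ is nonincreasing, and so is the ratio of the corresponding survival functions.

Put $S(t)=e^{-rt}\Pr(\tilde\tau>t)$ and $S_0(t)=\Pr(T>t)$. Then $W'(1)/W(1)$ is the mean of $\psi$ under the density proportional to $Sf_{b,1}$. Since $S/S_0$ is nonincreasing, replacing $S$ by $S_0$ weakly raises this mean. It therefore suffices to prove (5) for $r=\tilde b=0$ and $\tilde c=1$.

If instead $r=b=\tilde b=0$ and $\tilde c=1/x\ge1$, then $S/S_0$ is nondecreasing and the comparison reverses. This proves the elasticity bound in (i). From now on, $r=\tilde b=0$ and $\tilde c=1$.

*Step 2: The derivative.* Differentiating $W(c)=\mathrm E\,S_0(\sum_iE_i/\mu_i)$ at $c=1$ gives

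$$-W'(1)=\sum_i\frac{\omega_i^2}{\mu_i^2}\,\mathrm E[E_if(\tau)].$$

Weighting by $E_i$ turns that exponential into a sum of two independent ones. Thus $\mathrm E[E_if(\tau)]=\mathrm E\int_0^\infty\mu_ie^{-\mu_iu}f(\tau+u)\,du$, and

$$-W'(1)=\sum_i\frac{\omega_i^2}{\mu_i}\,\mathrm E\big[e^{-\mu_i(\tilde\tau-\tau)};\ \tau<\tilde\tau\big].$$

Put $q=b^2/4$ and $\nu_i=\mu_i-q=q+\omega_i^2/2$. These are the exponential rates of $\tau_{b/\sqrt2,1}$. Let $R$ be the difference of two independent copies of that time. By (F2), the density of $(\tau,\tilde\tau)$ at $(t,\tilde t)$, relative to these two copies, is $He^{q(\tilde t-t)}$, where $H=\cosh b/\cosh^2(b/\sqrt2)$. Since $R$ is symmetric,

$$-W'(1)=H\sum_i\frac{\mathrm Ee^{-\nu_i|R|}}{1+b^2/\omega_i^2}\ \ge\ \frac{H\,M(q)}{1+4b^2/\pi^2},\qquad M(q)=\sum_i\mathrm Ee^{-\nu_i|R|}.\tag{6}$$

Equality holds at $b=0$. As $P(1)=1/2$, it follows that $\kappa=2M(0)$.

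*Step 3: $M(q)\ge M(0)>1/2$.* Put $\vartheta_i(u)=\arctan(u/\nu_i)$. The sum $\vartheta=\sum_i\vartheta_i$ is an increasing bijection of $\mathbb R$. The characteristic function of $R$ is $\prod_l(1+u^2/\nu_l^2)^{-1}=\prod_l\cos^2\vartheta_l(u)$. Moreover, $e^{-\nu_i|\cdot|}$ is the characteristic function of the Cauchy density $\vartheta_i'(u)/\pi$. Summing over $i$,

$$M(q)=\frac1\pi\int_{-\infty}^\infty\prod_l\cos^2\vartheta_l\ d\vartheta.\tag{7}$$

The integrand is even. Fix a total angle $\vartheta>0$, and denote the individual angles by $x_i$ when $q=0$ and by $y_i$ when $q>0$. The ratio $\tan y_i/\tan x_i$ is proportional to $\omega_i^2/(2q+\omega_i^2)$, which increases in $i$. So $x_i-y_i$ changes sign once, from positive to negative, and sums to zero. Since $\tan y_i$ decreases in $i$, we have $\sum_i(x_i-y_i)\tan y_i\ge0$. Concavity of $\log\cos$ now gives

$$\sum_i\log\cos x_i\le\sum_i\log\cos y_i-\sum_i(x_i-y_i)\tan y_i\le\sum_i\log\cos y_i.$$

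Hence $M(q)\ge M(0)$.

For $0\le\vartheta\le\pi/2$, repeated use of $\cos x\cos y\ge\cos(x+y)$ gives $\prod_l\cos\vartheta_l\ge\cos\vartheta$. The integrand of (7) is positive everywhere, so

$$M(0)>\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^2\vartheta\,d\vartheta=\frac12.$$

This completes (i).

*Step 4: The level.* By (F2) and symmetry, $W(1)=\frac12\cosh b\cdot\mathrm Ee^{-b^2\min\{T,T'\}/2}$. The minimum is the exit time of planar Brownian motion from the square $[-1,1]^2$, so it is at least the exit time $\zeta$ from the unit disc. It is classical that $\mathrm Ee^{-b^2\zeta/2}=1/I_0(b)$, where $I_0(b)=\sum_n(b^2/4)^n/n!^2\ge1+b^2/4$ (Borodin and Salminen 2002). With (6) and Step 3,

$$-\frac{W'(1)}{W(1)}\ge\kappa\,\frac{1+b^2/4}{(1+4b^2/\pi^2)\cosh^2(b/\sqrt2)}.$$

Since $4/\pi^2<5/12$, it remains to show that

$$\Big(1+\frac{b^2}4\Big)\frac{\sinh2b}{2b}\ge\Big(1+\frac{5b^2}{12}\Big)\cosh^2\frac b{\sqrt2}.$$

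We compare coefficients of $b^{2n}$. For $n=0,1,2,3$ they are $1,\frac{11}{12},\frac3{10},\frac{29}{630}$ on the left and $1,\frac{11}{12},\frac7{24},\frac{29}{720}$ on the right. For $n\ge3$, the coefficient of $b^{2n}$ in $\sinh(2b)/(2b)$ is $2^{n+1}/(2n+1)>5/3$ times that in $\cosh^2(b/\sqrt2)$. This settles every $n\ge4$. □

### 5.3 Main Result

**Proposition 2.** *Under Assumption 1 and with independent slopes, for every floor $\underline\lambda\ge0$ the unique Nash equilibrium, in pure or mixed strategies, is $\lambda_1=\lambda_2=\underline\lambda$. In particular, both firms choose OLS in the unrestricted game.*

No condition is placed on $r$ or $\sigma$, and the prior of the slopes need not have a density or be unimodal.

*Proof.* Write $\partial$ for the derivative in $c_1$. The sum $W_1+W_2$ is the conditional mean of $e^{-r\min\{\tau_1,\tau_2\}}$, so $\partial(W_1+W_2)\le0$. For $c_1\ge c_2>0$, Lemma 2 shows that the positive quantity $\beta_1\tanh(b_1c_1)W_1$ has elasticity below $(1-\kappa)\,2b_1c_1/\sinh(2b_1c_1)<0$. By Lemma 1,

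$$\partial\Pi_1<0\quad\text{whenever }c_1\ge c_2>0.\tag{8}$$

Differentiation under the expectation is valid, also when $c_2$ is random. Indeed, $|\partial W_j|\le\int|\partial f_{b_1,c_1}(t)|\,dt$, which is locally bounded in $c_1>0$, uniformly in the slopes and $c_2$.

If the floor is positive, (8) shows that it is a best response to itself. If the floor is zero, every penalty earns $\Pi_0+D$ against it. So the stated profile is an equilibrium. For uniqueness there are two cases.

(i) One firm, say firm 1, chooses zero with probability one. Suppose $\Pr(c_2>0)>0$. By deviating to a small $c_1>0$, firm 1 loses at most $Dr\,\mathrm E\tau_1\le Drc_1^2$ in the second term of (4). The third term, divided by $c_1$, converges to $\frac m2\mathrm E[\beta_1b_1]\Pr(c_2>0)>0$. The deviation is profitable, so firm 2 must also choose zero.

(ii) Each firm chooses a positive penalty with positive probability. As $c_1\to\infty$, firm 1's profit tends to $\Pi_0+D\,\mathrm Ee^{-r\tau_2}$. This is strictly less than its profit at any fixed $c_1>0$. Its strategy therefore has bounded support, and so does firm 2's.

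Let $c^*>0$ be the largest point in the union of the supports, and suppose it belongs to firm 1's. By continuity, $c^*$ is a best response. By (8), firm 1's profit has a strictly negative derivative there. Hence $c^*$ must be the floor, and both firms choose it. □

Consider a market that satisfies the hypotheses of both propositions. As $r\to0$, the monopolist's penalty diverges while the competitors' penalties stay at zero. The competitors are not simply impatient, since (5) holds even at $r=0$. When evidence is weak and the penalties are equal, cutting one's penalty by one percent costs about one percent in accuracy and raises the chance of choosing first by about 1.39 percent. Lemma 2 shows that this is the least favorable case for undercutting.

### 5.4 A Common Penalty

By Proposition 2, any floor binds. A floor might be set, for example, by a software vendor that serves both firms. Let $\Pi^S(\lambda)$ be each firm's profit when both use $\lambda$.

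**Corollary 1.** *Under the assumptions of Proposition 2:*

*(i) In the unrestricted equilibrium, each firm earns what it would earn if the corners were assigned by a coin toss without any data. Every sufficiently small positive floor strictly raises both profits.*

*(ii) If $r\to0$, $\lambda\to\infty$ and $r\lambda\to0$, then $2\Pi^S(\lambda)$ converges to the largest expected industry profit attainable under full information.*

*Proof.* Lemma 1 gives $\Pi^S(0)=\Pi_0+D$, the profit from a coin toss. At a small common $c$, the delay costs $O(c^2)$. The third term of (4) is positive and of order $c$, because $W_1\to1/2$. This proves (i).

For (ii), $\tau_j/c\to1/|b_j|$ in probability. In the limit, discounting vanishes, a firm with the largest $|\beta_j|$ moves first, and it moves correctly. By bounded convergence,

$$2\Pi^S(\lambda)\to2(\Pi_0+D)+\frac m2\mathrm E\max\{|\beta_1|,|\beta_2|\}.$$

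Industry flow profit is linear in each $k_j$, so it is maximized at a pair of corners. Its slope in $k_1$ is

$$\frac{\phi\theta-k_2}{2\phi(1-\phi)}(\alpha_1+\alpha_2)+\Big(1-\frac{k_2}{2\phi}\Big)\beta_1-\frac{k_2}{2\phi}\beta_2,$$

so by Assumption 1 the optimal corners are opposite. The better of the two divisions yields $2(\Pi_0+D)+\frac m2\mathrm E|\beta_1-\beta_2|$ in expectation. By symmetry and independence, $\mathrm E|\beta_1-\beta_2|=\mathrm E\max\{|\beta_1|,|\beta_2|\}$. □

A high common penalty lets the firm with more at stake choose first, without any exchange of data. Each firm, however, would like to shade its own penalty, and in the unrestricted equilibrium the entire gain is lost.

### 5.5 Correlated Segment Values

Now let $(\beta_1,\beta_2)$ be exchangeable, independent of the intercepts, and equal in law to $(-\beta_1,-\beta_2)$. Denote its correlation by $\rho$. In this subsection, penalties are chosen from $[0,\overline\lambda]$, where the cap $\overline\lambda>0$ is finite but arbitrary. Put $\delta=1-1/\kappa=0.282\ldots$

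**Proposition 3.** *Suppose Assumption 1 holds.*

*(i) If $\mathrm E[\beta_1\beta_2\mid|\beta_1|,|\beta_2|]\ge-\delta\min\{\beta_1^2,\beta_2^2\}$ almost surely, then $\lambda_1=\lambda_2=0$ is the unique equilibrium.*

*(ii) If $\rho<-\delta$, there is also a symmetric equilibrium, possibly mixed, in which penalties are bounded away from zero and both firms earn strictly more.*

*In particular, if $\beta_2=\pm\beta_1$ with the relative sign independent of $|\beta_1|$, then OLS is the unique equilibrium if and only if $\rho\ge-\delta$.*

*Proof.* By Lemma 1, zero penalties are always an equilibrium. The cap and (F2) give $f_{b_j,c_j}\le C/c_j^2$ for a constant $C$, so

$$\Pr(\tau_2<\tau_1\mid\beta_1,\beta_2)\le Cc_1^2/c_2^2.\tag{9}$$

(i) Condition on $|\beta_1|$ and $|\beta_2|$. Let $\varrho$ be the conditional mean of $\operatorname{sgn}(\beta_1\beta_2)$, and let $h_j=\tanh(|b_j|c_j)$. The last two terms of (4) become $\frac m2|\beta_1|(h_1W_1-\varrho h_2W_2)$.

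The hypothesis gives $-\varrho\le\delta\min\{1,|b_1/b_2|\}$. For $c_1\ge c_2>0$, concavity of $\tanh$ gives $h_2\le h_1\max\{1,|b_2/b_1|\}$. Hence $-\varrho h_2\le\delta h_1$. Since $0\le\partial W_2\le-\partial W_1$, Lemma 2 yields

$$\partial(h_1W_1-\varrho h_2W_2)\le W_1\,\partial h_1+\kappa^{-1}h_1\,\partial W_1<0.$$

So (8) holds. Case (ii) in the proof of Proposition 2 carries over, with the cap bounding the supports.

In case (i) of that proof, we must also control the last term of (4). For each $c_2>0$, by (9), its absolute value is at most a constant times $\min\{c_2,c_1^2/c_2\}$. This minimum is at most $c_1$, and it is $o(c_1)$ for fixed $c_2$. By dominated convergence its mean is $o(c_1)$, so the deviation remains profitable.

(ii) Let $\overline c$ correspond to the cap. We claim that for some $\epsilon\in(0,\overline c)$,

$$\partial\Pi_1>0\quad\text{whenever }0<c_1\le\epsilon\text{ and }c_1\le c_2\le\overline c.\tag{10}$$

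By compactness, it suffices to show that $\partial\Pi_1$ has a positive limit along any sequence with $c_1\to0$ and $c_1/c_2\to x\in[0,1]$.

Along such a sequence, (F3) gives $\tau_1/c_1^2\to T$ and $\dot\tau_1/c_1\to2T$, where $T=\sum_i2E_i/\omega_i^2$. Both ratios are bounded by their limits. We have $|\partial(W_1+W_2)|\le r\,\mathrm E\dot\tau_1\le2rc_1\to0$. Also $W_1\to P(x)$, using (9) when $x=0$. Finally, by (F2) and dominated convergence,

$$c_2\,\partial W_2=c_2\,\mathrm E\big[e^{-r\tau_1}f_{b_2,c_2}(\tau_1)\dot\tau_1\big]\to2x\,\mathrm E[Tf(x^2T)]=-P'(x),$$

with a bound that is uniform in the slopes. If $x>0$, then $c_2\to0$ and $\tanh(b_2c_2)/c_2\to b_2$. If $x=0$, this ratio stays bounded and $P'(0)=0$. Differentiating (4) therefore gives

$$\partial\Pi_1\to\frac m2\,\mathrm E[\beta_1b_1]\,\big(P(x)+(x+\rho)P'(x)\big).$$

If $x+\rho\le0$, the bracket is at least $P(x)>0$. Otherwise, by Lemma 2(i), it is at least

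$$P(x)\Big(1-\kappa\frac{x+\rho}x\Big)\ge P(x)\big(1-\kappa(1+\rho)\big)>0.$$

This proves (10).

A symmetric game with a compact strategy space and continuous payoffs has a symmetric mixed equilibrium (Becker and Damianov 2006). Take one for the game restricted to $[\epsilon,\overline c]$. Against it, profit is strictly increasing on $(0,\epsilon]$ by (10). As $c_1\to0$, profit tends to $\Pi_0+D$, which is also the profit at $c_1=0$. The profile is therefore an equilibrium on $[0,\overline c]$, with profit above $\Pi_0+D$.

For the last statement, the conditional mean in (i) equals $\rho\beta_1^2$, so the hypothesis of (i) reduces to $\rho\ge-\delta$. □

When the firms' preferences are opposed, an accurate rival tends to leave behind the segment that the firm wants. At small equal penalties, this reduces the prize for moving first by the factor $1+\rho$. Undercutting stops paying when $\kappa(1+\rho)<1$.

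## 6 Summary and Discussion

When a targeting model is retrained on its own sales, its penalty determines how long the firm experiments. A patient monopolist with limited reach wants a long experiment, and so chooses a heavily penalized model. Competitors who divide the market want to finish first. With independent segment values, the return to speed outweighs the return to accuracy at every level of the penalty. Read together with Iyer and Ke (2024), these results suggest that the effect of competition on algorithmic complexity depends on whether the date of the targeting decision is fixed or set by the algorithm.

The analysis has limits. Assumption 1 makes the first division of the market permanent, and without it a firm with strong evidence could invade its rival's segment. We have also assumed Gaussian noise, no initial dataset, a penalty that stays fixed, and firms that act on current estimates. Finally, retraining is continuous, so our results do not contradict the two-period argument of Iyer and Ke. How frequent retraining must be for the ranking to reverse remains open.
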